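# Polytree Learning with Submodular Local Scores Beyond the Factor e/(e−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

A polytree is a Bayesian network whose skeleton is a forest. In score-based learning, each node assigns scores to its possible parent sets, and the task is to find a polytree of maximum total score. For submodular scores, a recent local-search algorithm achieves approximation factor 2, with no known polynomial bound on its number of iterations. General submodular maximization gives the factor $e/(e-1)\approx1.582$. We go beyond both and obtain a 1.547-approximation in expected polynomial time. We also get slightly below $e/(e-1)$ when a constant in-degree bound is imposed on arbitrary monotone submodular scores. If the scores are submodular only inside each maximal parent set, then we show that $e/(e-1)$ is attainable and that every smaller constant factor is NP-hard to achieve.

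## 1 Introduction

Polytrees are graphical models that allow a variable to have several parents while keeping inference efficient. In the score-based approach, one chooses a parent set for every node so that the skeleton is acyclic and the sum of the *local scores* is maximum. This problem is NP-hard (Dasgupta, 1999). For arbitrary scores and in-degree at most $k$, a greedy algorithm achieves the factor $k+1$ (Harviainen et al., 2026).

Anonymous (2026, Theorem 3.1) showed that local search achieves the factor 2 if the local scores are monotone and submodular, and asked whether this can be improved. A first improvement follows from known results. The total score is a monotone submodular function of the arc set, and polytrees are the independent sets of a graphic matroid. Hence the algorithm of Călinescu et al. (2011) achieves $e/(e-1)$ in expectation. To our knowledge, no better factor was known.

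We give a randomized algorithm that always returns a 1.547-approximation and runs in expected polynomial time (Theorem 3.1). It solves a linear program over parent sets and then splits the nodes at random. A *committed* node draws one parent set from the fractional solution. A *flexible* node may combine arcs from all of its parent sets, which lets it use the room that the committed nodes leave.

The main difficulty is to measure how strongly two nodes compete, since whether an arc closes a cycle depends on all other chosen arcs. We represent parent sets by orthogonal projections whose weighted sum is at most the identity. This assigns each node a fixed matrix, its *load*. Committing all nodes works well if individual loads are large, and the random split works well if they are small. The same representation handles two more general classes of scores (Theorems 3.6 and 3.7).

**Related work.** The closest results concern submodular welfare with demand queries, where the constraint is that each item is allocated at most once. There, Feige & Vondrák (2010) first surpassed the fraction $1-1/e$, and Wu & Liu (2026) reached $0.64443$, that is, the factor $1.552$. Both works split the players into two groups and balance the resulting procedures against one-sample rounding. Our algorithm shares this outline, and our quantities $\sigma$ and $\eta$ are matrix counterparts of statistics used by Wu & Liu. Their analyses proceed item by item and do not cover acyclicity constraints. Theorem 3.7 parallels a welfare result of Feige (2009).

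Our linear program adapts the relaxation of Warme (1998) for spanning trees in hypergraphs. The projections come from the scaling method for Brascamp–Lieb inequalities (Barthe, 1998; Bennett et al., 2008; Garg et al., 2018). The last rounding step is known (Călinescu et al., 2011; Chekuri et al., 2010).

## 2 Preliminaries

Statements marked with ★ are proved in the appendix. Let $N$ be a set of $n\ge2$ nodes, let $E$ be the set of all arcs between distinct nodes, and let $E_v$ be the set of arcs with head $v$. We view a parent set of $v$ as a subset of $E_v$. The score of an arc set $A$ is $s(A):=\sum_v s_v(A\cap E_v)$, where $s_v(\emptyset)=0$. We write $V(S)$ for the set of endpoints of $S\subseteq E$. Further, $x^+:=\max\{x,0\}$ and $z(F):=\sum_{a\in F}z_a$.

**Submodular scoring functions.** We use the input model of Anonymous (2026). The input lists the maximal parent sets of each node and the rational scores of all their subsets. These sets are called *stored*. The score of any other parent set is the largest score of a stored subset. Let $\mathcal S_v$ be the family of nonempty stored parent sets of $v$, and let $\mathcal S:=\bigcup_v\mathcal S_v$.

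> **Submodular Polytree Learning** ($\mathrm{PT}^{\rm sm}$)
> *Instance:* Nodes $N$ and local scores $s_v\colon2^{E_v}\to\mathbb Q$, encoded as above, that are monotone and submodular.
> *Task:* Find a polytree of maximum score.

In $\mathrm{PT}^{\rm sm}_\le$, the stored parent sets and the parent sets of the solution have size at most $k$. Our algorithm returns only stored parent sets, so it handles both problems.

**Forest polytope.** Let $r$ be the rank function of the graphic matroid on $E$, in which opposite arcs are parallel. Its polytope is $P:=\{z\ge0: z(F)\le r(F)\text{ for all }F\subseteq E\}$. For $d\in\mathbb R^E_{\ge0}$, put
$$\rho(d):=\max\{z(E):z\in P,\ z\le d\}=\min_{F\subseteq E}\big(r(F)+d(E\setminus F)\big).\tag{1}$$
The equality is standard, as is the fact that every $z\in P$ with $z\le d$ can be raised to a maximizer (Schrijver, 2003, Chapters 40 and 44). For $d,d',d''\ge0$ we have
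$$\rho(d+d'+d'')+\rho(d)\le\rho(d+d')+\rho(d+d'').\tag{2}$$
To see this, take minimizers for the two terms on the right and use their union and intersection on the left.

Let $\tilde s(z)$ be the expected score of a random set that contains each arc $a$ independently with probability $z_a$. Let $P_k:=\{z\in P:z(E_v)\le k\text{ for all }v\}$, so that $P_n=P$.

**Lemma 2.1** (★; cf. Chekuri et al., 2010). *Given a rational $z\in P_k$, one can sample in polynomial time a polytree $A$ of in-degree at most $k$ with $\mathbb E\,s(A)\ge\tilde s(z)$.*

**Matrix inequalities.** We write $\preceq$ for the semidefinite order and apply scalar functions to symmetric matrices through their eigenvalues. If $X\preceq Y$, then $\operatorname{tr}(XZ)\le\operatorname{tr}(YZ)$ for $Z\succeq0$, and $\operatorname{tr}f(X)\le\operatorname{tr}f(Y)$ for nondecreasing $f$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. For independent bounded random symmetric matrices $X_v$, Lieb's concavity theorem implies (Tropp, 2012, Lemma 3.4)
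$$\mathbb E\operatorname{tr}\exp\Big(\sum_vX_v\Big)\le\operatorname{tr}\exp\Big(\sum_v\ln\mathbb E\,e^{X_v}\Big).\tag{3}$$

## 3 A 1.547-Approximation for Submodular Scoring Functions

This section presents the algorithm `LP-PT` and proves our main result.

**Theorem 3.1.** *There is a randomized algorithm for $\mathrm{PT}^{\rm sm}$ and $\mathrm{PT}^{\rm sm}_\le$ that always returns a 1.547-approximation and whose expected running time is polynomial in the input size.*

### 3.1 Description of the Algorithm `LP-PT`

We first maximize $\sum_{S\in\mathcal S}y_S\,s(S)$ over $y\ge0$ subject to
$$\sum_{S\in\mathcal S_v}y_S\le1\quad(v\in N),\qquad \sum_{S\in\mathcal S}y_S\,(|V(S)\cap X|-1)^+\le|X|-1\quad(\emptyset\ne X\subseteq N).\tag{4}$$
Fix an optimal solution $y$ and let $\Lambda$ be its value.

Every polytree has score at most $\Lambda$. Indeed, we may assume that its parent sets are stored. Given $X$, replace each parent set $S$ by a spanning tree of $V(S)$ that contains a spanning tree of $V(S)\cap X$. This preserves the rank and the number of edges, so the result is a forest. It has at most $|X|-1$ edges inside $X$, which gives (4). From now on we assume $\Lambda>0$.

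For each $S\in\mathcal S$, fix an ordering $a_1,a_2,\dots$ of its arcs and put $w_S(a_j):=s(\{a_1,\dots,a_j\})-s(\{a_1,\dots,a_{j-1}\})$. Monotonicity and submodularity give
$$w_S\ge0,\qquad w_S(S)=s(S),\qquad w_S(J)\le s(J)\quad\text{for }J\subseteq S.\tag{5}$$
For a threshold $\theta>0$, let $S^\theta:=\{a\in S:w_S(a)>\theta\}$.

Each node $v$ now specifies a *demand* $d_a(\theta)$ for its arcs $a\in E_v$ in one of two ways.

- A *committed* node draws a set $R_v$, which equals $S\in\mathcal S_v$ with probability $y_S$ and is empty otherwise. Its demand vector is $\mathbf 1_{R_v^\theta}$.
- A *flexible* node has the demand vector $f_v(\theta):=\sum_{S\in\mathcal S_v}y_S\int_0^\infty\mathbf 1_{S^{\theta e^\lambda}}\,d\lambda$. Equivalently, $d_a(\theta)=\sum_{S\ni a}y_S\ln^+(w_S(a)/\theta)$.

The demands define the concave function
$$\Phi(z):=\sum_{a\in E}\int_0^\infty\min\{z_a,d_a(\theta)\}\,d\theta .$$

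> **Algorithm 1** (`LP-PT`)
>
> **Function** `ComputePolytree`
> 1. Compute $y$, $\Lambda$, and the weights $w_S$.
> 2. Set $t:=0$ with probability $1/3$ and $t:=3/5$ otherwise. Let $A:=$ `Round`$(t)$.
> 3. If $s(A)\ge\Lambda/1.547$, return $A$. Otherwise go to Step 2.
>
> **Function** `Round`$(t)$
> 1. Independently, make each node flexible with probability $t$ and committed otherwise. Draw the sets $R_v$ independently.
> 2. Maximize $\Phi$ over $P$ and round the solution by Lemma 2.1.
> 3. Replace each parent set by its best stored subset and return the result.

### 3.2 Proof of Theorem 3.1

**Overall strategy.** We first bound the expected score of `Round`$(t)$ from below by an integral of ranks. We then estimate this integral for both values of $t$, using the same two error terms. These terms are gains for $t=0$ and losses for $t=3/5$, so they cancel on average.

**Lemma 3.2** (★). *For every outcome of Step 1 of `Round`, we have (a) $\tilde s(z)\ge\Phi(z)$ for all $z\in P$, and (b) $\max_{z\in P}\Phi(z)\ge\int_0^\infty\rho(d(\theta))\,d\theta$.*

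Thus the expected score of `Round`$(t)$ is at least
$$U_t:=\mathbb E\int_0^\infty\rho(d(\theta))\,d\theta .$$
The next lemma is the basis of both estimates. The algorithm never computes these projections.

**Lemma 3.3** (★). *If $y$ satisfies (4), then there are orthogonal projections $\Pi(F)$ on $\mathbb R^{n-1}$, one for each $F\subseteq E$, such that*
$$\operatorname{tr}\Pi(F)=r(F),\qquad \Pi(F)\preceq\Pi(F')\ \text{ for }F\subseteq F',\qquad\sum_{S\in\mathcal S}y_S\Pi(S)\preceq I .$$

Define the *load* of $v$ and its load above the threshold $\theta$ by
$$L_v:=\sum_{S\in\mathcal S_v}y_S\Pi(S),\qquad W_v(\theta):=\sum_{S\in\mathcal S_v}y_S\Pi(S^\theta).$$
Put $L:=\sum_vL_v$, $W:=\sum_vW_v$, and $K:=\sum_vW_v^2$. We omit $\theta$ when it is fixed or integrated over. Then $0\preceq W_v\preceq L_v$ and $0\preceq K\preceq W\preceq L\preceq I$. Since $\operatorname{tr}\Pi(S^\theta)=|S^\theta|$, we have $\int_0^\infty\operatorname{tr}W\,d\theta=\Lambda$. The two error terms are the nonnegative numbers
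$$\sigma:=\int_0^\infty\operatorname{tr}K\,d\theta,\qquad\eta:=\int_0^\infty\operatorname{tr}(W-W^2)\,d\theta .$$

**Lemma 3.4** (★). $U_0\ge(1-1/e)\Lambda+\sigma/(2e)+(1-2/e)\eta$.

**Lemma 3.5** (★). $U_{3/5}\ge0.6538\,\Lambda-0.0911\,\sigma-0.1301\,\eta$.

Lemma 3.4 gives $U_0\ge0.6321\,\Lambda+0.1839\,\sigma+0.2642\,\eta$. Therefore
$$\tfrac13U_0+\tfrac23U_{3/5}\ge0.64656\,\Lambda .$$
If $\Phi$ is maximized up to an additive error of $10^{-5}\Lambda$, then one trial has expected score at least $0.6465\,\Lambda$. No score exceeds $\Lambda$, and $1/1.547<0.64642$. Hence each trial succeeds with probability at least $8\cdot10^{-5}$, and the expected number of trials is bounded by a constant. The returned polytree is a 1.547-approximation because $\Lambda$ is at least the optimum.

### 3.3 Running-Time Analysis

The linear program has one variable per nonempty stored parent set. The function $X\mapsto|X|-\sum_Sy_S(|V(S)\cap X|-1)^+$ is submodular. Minimizing it, for each node, over the sets containing that node separates (4). So the ellipsoid method solves the program in polynomial time (Grötschel et al., 1988).

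The function $\Phi$ is concave and can be evaluated to any precision by (7) below. Its slopes are at most $\Lambda$, since $w_S(a)\le s(\{a\})\le\Lambda$. Hence the ellipsoid method also finds, in polynomial time, a rational point of $P$ or $P_k$ that maximizes $\Phi$ up to any fixed fraction of $\Lambda$. The remaining steps take polynomial time as well. This proves Theorem 3.1. □

### 3.4 Generalization to Other Scoring Functions

Theorem 3.1 uses submodularity on unions of stored parent sets, and it uses that every such union has a stored subset of the same score. We now weaken these assumptions.

1. In $\mathrm{PT}^{\rm cap}$, each $s_v$ is an arbitrary monotone submodular function on $2^{E_v}$, and the polytree must have in-degree at most $k$. The scores of all sets of size at most $k$ are stored. Larger sets may have higher scores but are forbidden.
2. In $\mathrm{PT}^{\rm loc}$, only stored parent sets are allowed. Each $s_v$ needs to be monotone and submodular only on the subsets of each maximal parent set.

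The second problem contains all the others. For the first, continuous greedy (Călinescu et al., 2011) followed by Lemma 2.1 gives the factor $e/(e-1)+\varepsilon$. We improve this by a small constant that does not depend on $k$.

**Theorem 3.6** (★). *$\mathrm{PT}^{\rm cap}$ admits an $\big(e/(e-1)-10^{-5}\big)$-approximation in expected time polynomial in the input size.*

For the second problem, we determine the approximation threshold.

**Theorem 3.7** (★). *$\mathrm{PT}^{\rm loc}$ admits an $e/(e-1)$-approximation in expected polynomial time. For each $\gamma<e/(e-1)$ there is a constant $k$ such that approximating $\mathrm{PT}^{\rm loc}$ within $\gamma$ is NP-hard for parent sets of size at most $k$.*

## 4 Conclusion

We lowered the approximation factor for polytree learning with submodular scores to 1.547, below the factor that general submodular maximization provides. Theorem 3.7 shows that submodularity within single parent sets does not suffice for such an improvement. We do not claim that the constants in Theorems 3.1 and 3.6 are optimal. It also remains open whether they can be attained deterministically or by a combinatorial algorithm.

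## A Additional Material for Section 2

*Proof of Lemma 2.1.* We use randomized pipage rounding. Suppose that $z$ is not integral. By standard uncrossing, the tight rank constraints are spanned by those of a chain $\emptyset=F_0\subset\dots\subset F_m$. Partition $E$ into the classes $F_j\setminus F_{j-1}$, which have integral $z$-sums, and the class $E\setminus F_m$. Form a bipartite multigraph on the classes and the nodes, in which each fractional arc joins its class to its head.

Choose a simple cycle or, if there is none, a maximal path with at least one edge. Let $\delta$ alternate between $+1$ and $-1$ along it and be zero elsewhere. An endpoint of such a path has exactly one fractional arc. It is therefore neither a class $F_j\setminus F_{j-1}$ nor a node with $z(E_v)=k$. Hence moving along $\pm\delta$ preserves all tight constraints.

Move to one of the two ends of the feasible segment, with probabilities that preserve the mean. Within each $E_v$, either at most one coordinate changes, or two change in opposite directions. Since $\tilde s$ is a sum of multilinear functions on the sets $E_v$ with nonpositive mixed derivatives, it is convex along $\delta$. So its expectation does not decrease.

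Each move reaches a face of smaller dimension, so there are at most $|E|$ moves. Chains and step lengths are computable by submodular minimization. Each move multiplies the common denominator of $z$ by at most $|E|$. □

## B Additional Material for Section 3

### B.1 Proof of Lemma 3.2

(a) Both sides are sums over the nodes. A committed node contributes $\sum_{a\in R_v}w_{R_v}(a)z_a$ to $\Phi$, and by (5) it contributes at least as much to $\tilde s$.

Let $v$ be flexible. For $\beta,w\ge0$ we have
$$\int_0^\infty\min\{\beta,\ln^+(w/\theta)\}\,d\theta=\int_0^\beta we^{-\lambda}\,d\lambda=w(1-e^{-\beta}).\tag{6}$$
For $a\in E_v$ with $d_a\not\equiv0$, choose $\theta_a>0$ with $d_a(\theta_a)=z_a$ and put $\beta_{S,a}:=\ln^+(w_S(a)/\theta_a)$. For the other arcs, put $\beta_{S,a}:=0$. Then $\sum_{S\ni a}y_S\beta_{S,a}\le z_a$, and
$$\min\{z_a,d_a(\theta)\}=\sum_{S\ni a}y_S\min\{\beta_{S,a},\ln^+(w_S(a)/\theta)\}.$$
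By (6), the contribution of $v$ to $\Phi$ equals
$$\sum_{S\in\mathcal S_v}y_S\sum_{a\in S}w_S(a)\,(1-e^{-\beta_{S,a}}).\tag{7}$$

We adapt the Poisson argument of Călinescu et al. (2007). For $\lambda\ge0$, let $X_\lambda\subseteq E_v$ contain each arc $a$ independently with probability $1-\exp(-\sum_{S\ni a}y_S(\beta_{S,a}-\lambda)^+)$. Put $h(\lambda):=\mathbb E\,s(X_\lambda)$ and $J_S(\lambda):=\{a\in S:\beta_{S,a}>\lambda\}$. For all but finitely many $\lambda$,
$$\begin{aligned}-h'(\lambda)&=\sum_{S\in\mathcal S_v}y_S\sum_{a\in J_S(\lambda)}\mathbb E\big[s(X_\lambda\cup\{a\})-s(X_\lambda)\big]\\&\ge\sum_{S\in\mathcal S_v}y_S\big(s(J_S(\lambda))-h(\lambda)\big)\ \ge\ \sum_{S\in\mathcal S_v}y_S\,w_S(J_S(\lambda))-h(\lambda).\end{aligned}$$
The first inequality uses submodularity and monotonicity, and the second uses (4) and (5). Thus $h(0)=\int_0^\infty e^{-\lambda}(h-h')\,d\lambda$ is at least (7). Since $\Pr[a\in X_0]\le z_a$, monotonicity shows that $v$ contributes at least $h(0)$ to $\tilde s(z)$.

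(b) Take thresholds $\theta_1>\dots>\theta_m>0$. Starting from $z=0$, raise $z$ successively to a maximizer in (1) for $d(\theta_1)\le\dots\le d(\theta_m)$. The final vector satisfies $\sum_a\min\{z_a,d_a(\theta)\}\ge\rho(d(\theta_j))$ whenever $\theta\le\theta_j$. So $\max\Phi$ is at least every lower Riemann sum of $\rho(d(\theta))$. This function is bounded, nonincreasing, and eventually zero, which proves the claim. □

### B.2 Proof of Lemma 3.3

**Step 1: An inequality for set functions.** Let $g\ge0$ be a function on the nonempty subsets of $N$ that vanishes on singletons. Suppose that, for each $u$, the increment $g(C\cup\{u\})-g(C)$ is nondecreasing in the nonempty set $C\not\ni u$. We claim that
$$\sum_Sy_S\,g(V(S))\le g(N).\tag{8}$$

The *excess* of a family $\mathcal Q$ of disjoint nonempty sets is $g(\bigcup\mathcal Q)-\sum_{X\in\mathcal Q}g(X)$. By the assumption on increments, enlarging a member while keeping the family disjoint does not decrease the excess. Comparison with a family of singletons shows that the excess is nonnegative.

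We build a sequence of partitions in the manner of Narayanan (1991). Let $\mathcal P_0$ be the partition of $N$ into singletons. Given $\mathcal P_j$, choose $\mathcal Q_j\subseteq\mathcal P_j$ with at least two members that maximizes the ratio of its excess to $|\mathcal Q_j|-1$. Call this ratio $\lambda_j$, and merge the members of $\mathcal Q_j$ to obtain $\mathcal P_{j+1}$. Stop at $\mathcal P_m=\{N\}$ and put $\lambda_m:=0$.

We have $\lambda_{j+1}\le\lambda_j$. This is clear if $j+1=m$ or if $\mathcal Q_{j+1}$ avoids the newly merged set. Otherwise, splitting that set again gives a subfamily of $\mathcal P_j$ whose ratio is a weighted mean of $\lambda_j$ and $\lambda_{j+1}$ with positive weights. This ratio is at most $\lambda_j$.

For nonempty $C\subseteq N$, let $c_j(C):=\sum_{X\in\mathcal P_j}(|C\cap X|-1)^+$. Consider the sum of $g(C\cap X)$ over the parts $X\in\mathcal P_j$ that meet $C$. It starts at $0$ and ends at $g(C)$. In step $j$, it grows by the excess of the nonempty sets $C\cap X$ with $X\in\mathcal Q_j$, if there are any. Enlarging each $C\cap X$ to $X$ bounds this growth by $\lambda_j(c_{j+1}(C)-c_j(C))$. Summation by parts yields
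$$g(C)\le\sum_{j=1}^m(\lambda_{j-1}-\lambda_j)\,c_j(C),$$
with equality for $C=N$. Summing (4) over $X\in\mathcal P_j$ gives $\sum_Sy_Sc_j(V(S))\le c_j(N)$. This proves (8).

**Step 2: An inequality for volumes.** Map the nodes bijectively to points $p_u\in\mathbb R^{n-1}$, namely the origin and the standard basis vectors. For nonempty $C\subseteq N$, pick $u_0\in C$ and let $B_C$ have the columns $p_u-p_{u_0}$ for $u\in C\setminus\{u_0\}$. For positive definite $G$, put $h_G(C):=\ln\det(B_C^\top GB_C)$, with value $0$ on singletons. This does not depend on $u_0$, and $h_G(N)=\ln\det G$.

Adding $u$ to $C$ changes $h_G$ by the logarithm of the squared $G$-distance from $p_u$ to the affine hull of the points of $C$. This squared distance is nonincreasing in $C$ and is at most $\gamma:=1+2\operatorname{tr}G$. So Step 1 applies to $g(C):=(|C|-1)\ln\gamma-h_G(C)$. As $\ln\gamma\ge0$, it gives
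$$\sum_Sy_Sh_G(V(S))\ge\ln\det G-(n-1)\ln(1+2\operatorname{tr}G).\tag{9}$$

**Step 3: Scaling.** For $\varepsilon>0$, let
$$\Psi(G):=\sum_Sy_Sh_G(V(S))-(1+\varepsilon)\ln\det G+\operatorname{tr}G .$$
By (9), $\Psi(G)\ge\operatorname{tr}G-\varepsilon\ln\det G-(n-1)\ln(1+2\operatorname{tr}G)$. This tends to infinity if an eigenvalue of $G$ tends to $0$ or to $\infty$. Hence $\Psi$ has a positive definite minimizer $G$, at which its gradient vanishes:
$$\sum_Sy_SB_{V(S)}\big(B_{V(S)}^\top GB_{V(S)}\big)^{-1}B_{V(S)}^\top=(1+\varepsilon)G^{-1}-I .$$

Let $\Pi_\varepsilon(F)$ be the orthogonal projection onto the span of $\{G^{1/2}(p_u-p_v):(u,v)\in F\}$. These projections are monotone in $F$ and have trace $r(F)$. Multiplying the last equation by $G^{1/2}$ on both sides gives
$$\sum_Sy_S\Pi_\varepsilon(S)=(1+\varepsilon)I-G\preceq(1+\varepsilon)I .$$
By compactness, all $\Pi_\varepsilon(F)$ converge along some sequence $\varepsilon\to0$. The limits have the required properties. □

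We record one consequence. For all $J,F\subseteq E$,
$$|J\setminus F|\ge r(J\cup F)-r(F)=\operatorname{tr}\big(\Pi(J\cup F)(I-\Pi(F))\big)\ge\operatorname{tr}\big(\Pi(J)(I-\Pi(F))\big).\tag{10}$$

### B.3 Proof of Lemma 3.4

Fix $\theta$ and let $R:=\bigcup_vR_v^\theta$, so that $\rho(d(\theta))=r(R)$. The range of $Y:=\sum_v\Pi(R_v^\theta)$ lies in that of $\Pi(R)$. Hence $n-1-r(R)\le\operatorname{tr}e^{-\beta Y}$ for every $\beta>0$.

We have $\mathbb E\,e^{-\beta\Pi(R_v^\theta)}=I-(1-e^{-\beta})W_v$. Apply (3) and $\ln(1-x)\le-x-x^2/2-x^3/3$, and let $\beta\to\infty$. With $K_3:=\sum_vW_v^3$, this gives
$$n-1-\mathbb E\,r(R)\le\operatorname{tr}\exp(-W-K/2-K_3/3).$$
Moreover, $K_3\succeq K^2$, because
$$0\preceq\sum_v(W_v-K)W_v(W_v-K)=K_3-2K^2+KWK\preceq K_3-K^2 .$$
For $x\in[0,1]$, the power series gives $-\ln(1-x/2)\le x/2+(\ln2-1/2)x^2\le x/2+x^2/3$. So $\exp(-K/2-K^2/3)\preceq I-K/2$. The Golden–Thompson inequality and $e^{-W}\succeq I/e$ now yield
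$$n-1-\mathbb E\,r(R)\le\operatorname{tr}\big(e^{-W}(I-K/2)\big)\le\operatorname{tr}e^{-W}-\operatorname{tr}K/(2e).$$

Finally, $1-e^{-x}\ge(1-1/e)x+(1-2/e)(x-x^2)$ on $[0,1]$. Indeed, the two sides agree at $0$ and agree to first order at $1$. By the interpolation remainder formula, their difference is $e^{-\zeta}x(1-x)^2/6$ for some $\zeta$. Thus
$$\mathbb E\,r(R)\ge(1-1/e)\operatorname{tr}W+\operatorname{tr}K/(2e)+(1-2/e)\operatorname{tr}(W-W^2).$$
Integrating over $\theta$ proves the lemma. □

### B.4 Proof of Lemma 3.5

Let $t=3/5$ and $\tau=2/5$. Let $\xi_v$ indicate that $v$ is flexible, and put $f(\theta):=\sum_v\xi_vf_v(\theta)$.

**Step 1: The committed nodes.** We show that
$$U_t\ge(1-e^{-\tau})\Lambda+e^{-\tau}\,\mathbb E\int_0^\infty\rho(f(\theta))\,d\theta .\tag{11}$$
Fix $\theta$, a node $v$, and the total demand $d$ of the other nodes. The demand of $v$ increases $\rho$ in expectation by
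$$t\big(\rho(d+f_v(\theta))-\rho(d)\big)+\tau\sum_{S\in\mathcal S_v}y_S\big(\rho(d+\mathbf 1_{S^\theta})-\rho(d)\big).$$
Replace this demand by $\xi_vf_v(\theta)+\sum_{S\in\mathcal S_v}\nu_S\mathbf 1_{S^\theta}$, where the $\nu_S$ are new independent Poisson variables with means $\tau y_S$. By (2), increments of $\rho$ are subadditive, so the new expected increase is at most the old one. We may therefore make this replacement for all nodes, one at a time.

We next prove an analogue of the bridge lemma of Byrka et al. (2013): for every $d\ge0$,
$$\sum_Sy_S\big(\rho(d+\mathbf 1_{S^\theta})-\rho(d)\big)\ge\operatorname{tr}W-\rho(d).\tag{12}$$
Write a maximizer in (1) as the mean of a random forest $B$. Extending $B$ to a maximal forest in $B\cup S^\theta$ shows that $\rho(d+\mathbf 1_{S^\theta})\ge\mathbb E\,r(B\cup S^\theta)$. By (10) and $W\preceq I$, the left side of (12) is at least
$$\mathbb E\operatorname{tr}\big(W(I-\Pi(B))\big)\ge\operatorname{tr}W-\mathbb E\,r(B)=\operatorname{tr}W-\rho(d).$$

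Now fix all $\xi_v$ and generate the $\nu_S$ by Poisson processes with rates $y_S$. Let $h(x)$ be the expected value of $\rho$ at time $x$. By (12), $h'\ge\operatorname{tr}W-h$. Hence $h(\tau)\ge(1-e^{-\tau})\operatorname{tr}W+e^{-\tau}\rho(f(\theta))$. Averaging and integrating gives (11).

**Step 2: The flexible nodes.** Put $M:=\sum_v\xi_vL_v+t(I-L)$ and $\kappa:=0.202$. We show that
$$\int_0^\infty\rho(f(\theta))\,d\theta\ge\sum_v\xi_v\int_0^\infty\operatorname{tr}\big(W_v(\theta)(I-\kappa M-\kappa M^2)\big)\,d\theta .\tag{13}$$
For $\varepsilon>0$, let $Z:=(M+\varepsilon I)^{-1}$. Let $Q_\lambda$ project onto the eigenspaces of $Z$ with eigenvalue above $\lambda$. Then $\int_0^\infty Q_\lambda\,d\lambda=Z$ and $\int_0^\infty e^{-\lambda}Q_\lambda\,d\lambda=I-e^{-Z}$.

Let $F\subseteq E$ and $H:=\sum_v\xi_v\sum_{S\in\mathcal S_v}y_S\Pi(S\cap F)$. Then $H\preceq M$, and the range of $H$ lies in that of $\Pi(F)$. So $Z^{1/2}HZ^{1/2}$ has rank at most $r(F)$ and eigenvalues at most $1$. Therefore
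$$r(F)\ge\operatorname{tr}(ZH)=\int_0^\infty\operatorname{tr}(Q_\lambda H)\,d\lambda .$$
For $J\subseteq S$, the matrix $\Pi(J)-\Pi(J\cap F)$ is positive semidefinite and has trace $|J\setminus F|$. It follows that
$$\operatorname{tr}(Q_\lambda\Pi(S\cap F))+|J\setminus F|\ge\operatorname{tr}(Q_\lambda\Pi(J)).$$
Take $J=S^{\theta e^\lambda}$, sum with the weights $\xi_vy_S$, and integrate over $\lambda$. The left side becomes at most $r(F)+f(\theta)(E\setminus F)$. Since $F$ was arbitrary, (1) gives
$$\rho(f(\theta))\ge\sum_v\xi_v\int_0^\infty\operatorname{tr}\big(Q_\lambda W_v(\theta e^\lambda)\big)\,d\lambda .$$
Integrating over $\theta$ and substituting $\theta$ for $\theta e^\lambda$ yields
$$\int_0^\infty\rho(f(\theta))\,d\theta\ge\sum_v\xi_v\int_0^\infty\operatorname{tr}\big(W_v(\theta)(I-e^{-Z})\big)\,d\theta .$$

For $x>0$, the function $e^{-1/x}/(x+x^2)$ has logarithmic derivative $(1-2x^2)/(x^2+x^3)$. Its maximum is thus at $x=1/\sqrt2$, where it is less than $0.2015$. Apply $e^{-1/x}\le\kappa(x+x^2)$ to $M+\varepsilon I$ and let $\varepsilon\to0$. This proves (13).

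**Step 3: Averaging.** Given $\xi_v=1$, we have $M=tI+\tau L_v+\sum_{u\ne v}(\xi_u-t)L_u$. By independence and $\tau\le t$,
$$\begin{aligned}\mathbb E[M+M^2\mid\xi_v=1]&=(t+t^2)I+\tau(1+2t)L_v+\tau^2L_v^2+t\tau\sum_{u\ne v}L_u^2\\&\preceq0.96\,I+0.88\,L_v+0.24\sum_uL_u^2 .\end{aligned}$$

Fix $\theta$ and put $\Delta_u:=L_u-W_u\succeq0$. Since $\sum_u\Delta_u\preceq I-W$, we have $\sum_u\operatorname{tr}(W\Delta_u)\le\operatorname{tr}(W-W^2)$. Together with $W_v\preceq W$, this gives
$$\sum_v\operatorname{tr}(W_vL_v)\le\operatorname{tr}K+\operatorname{tr}(W-W^2).$$
Next, expand
$$\operatorname{tr}(WL_u^2)=\operatorname{tr}(WW_u^2)+2\operatorname{tr}(WW_u\Delta_u)+\operatorname{tr}(W\Delta_u^2).$$
The first term is at most $\operatorname{tr}W_u^2$, and the last is at most $\operatorname{tr}(W\Delta_u)$. Since $\operatorname{tr}((W-W_u)^2\Delta_u)\ge0$, the middle term is at most $\operatorname{tr}((W^2+W_u^2)\Delta_u)\le2\operatorname{tr}(W\Delta_u)$. Hence
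$$\sum_u\operatorname{tr}(WL_u^2)\le\operatorname{tr}K+3\operatorname{tr}(W-W^2).$$

Taking expectations in (13), we obtain
$$\begin{aligned}\mathbb E\int_0^\infty\rho(f(\theta))\,d\theta&\ge0.6\Big(\Lambda-\kappa\big(0.96\,\Lambda+0.88(\sigma+\eta)+0.24(\sigma+3\eta)\big)\Big)\\&=0.483648\,\Lambda-0.135744\,\sigma-0.19392\,\eta .\end{aligned}$$
By (11), $U_t\ge\Lambda-e^{-0.4}(0.516352\,\Lambda+0.135744\,\sigma+0.19392\,\eta)$. The lemma follows from $e^{-0.4}<0.6704$. □

### B.5 Proof of Theorem 3.6

Use (4) with all nonempty parent sets of size at most $k$, and let `Round` maximize $\Phi$ over $P_k$. Again, $\Lambda$ bounds the score of every feasible polytree. For $t=0$, the vectors in the proof of Lemma 3.2(b) lie in $P_k$, so Lemma 3.4 still bounds the expected score.

We now analyze $t=0.98$. Put $\tau:=0.02$, $b:=1/t$, and $c:=(1-e^{-b})/b$. Let $\xi_v$ indicate that $v$ is flexible, and set $R_v:=\emptyset$ in that case.

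**Step 1: Pricing the in-degree bounds.** Consider the following linear program over $P_k$. An arc $a\in R_v$ may receive mass at most $1$, with value $w_{R_v}(a)$ per unit. For a flexible node $v$, each pair $(S,a)$ with $a\in S\in\mathcal S_v$ may put mass at most $by_S$ on $a$, with value $c\,w_S(a)$ per unit.

We have $1-e^{-\beta}\ge c\beta$ on $[0,b]$, and a minimum of sums is at least the sum of the minima. By (6), the value of any solution is therefore at most $\Phi$ of its mass vector.

Dualize the in-degree bounds of the flexible nodes, the other bounds being automatic. Linear programming duality and the polymatroid greedy algorithm give multipliers $\mu_v\ge0$, depending on the random choices, such that
$$\max_{P_k}\Phi\ge k\sum_v\xi_v\mu_v+\int_0^\infty\rho(d^\mu(\theta))\,d\theta,$$
where
$$d^\mu(\theta):=\sum_v\mathbf 1_{R_v^\theta}+b\sum_v\xi_v\sum_{S\in\mathcal S_v}y_S\mathbf 1_{S^{(\theta+\mu_v)/c}} .$$

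**Step 2: Removing the multipliers.** Define
$$Y_\theta:=\sum_v\Pi(R_v^\theta),\quad Y:=\sum_v\Pi(R_v),\quad H_\theta:=b\sum_v\xi_vW_v(\theta),\quad D:=b\sum_v\xi_vW_v\big((\theta+\mu_v)/c\big).$$
Let $F$ be a minimizer in (1) for $d^\mu(\theta)$. We may assume that $F$ contains every $R_v^\theta$, because adding an arc of demand $1$ does not increase the expression.

Put $D':=\min(D,I)$ and $Y':=\min(Y_\theta,I)$. Then $Y'\preceq\Pi(F)$, $Y'\preceq Y$, and $D'\preceq D\preceq H_{\theta/c}$. By (10),
$$\begin{aligned}\rho(d^\mu(\theta))&\ge\operatorname{tr}\Pi(F)+\operatorname{tr}\big(D'(I-\Pi(F))\big)=\operatorname{tr}D'+\operatorname{tr}\big((I-D')\Pi(F)\big)\\&\ge\operatorname{tr}D'+\operatorname{tr}Y'-\operatorname{tr}(D'Y')\\&\ge\operatorname{tr}Y'+\operatorname{tr}\big(D(I-Y)\big)-\operatorname{tr}(H_{\theta/c}-I)^+ .\end{aligned}$$
Let $X_v(\theta):=b\operatorname{tr}\big(W_v(\theta)(I-Y-\tau(I-L+L_v))\big)$. This is at most $b\operatorname{tr}(W_v(\theta)(I-Y))$. For every $\mu_v\ge0$,
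$$k\mu_v+\int_0^\infty X_v\big((\theta+\mu_v)/c\big)\,d\theta\ge c\int_0^\infty\min\{k,X_v(\theta)\}\,d\theta .$$
Combining these bounds gives
$$\max_{P_k}\Phi\ge\int_0^\infty\Big(\operatorname{tr}\min(Y_\theta,I)+c\sum_v\xi_v\min\{k,X_v(\theta)\}-c\operatorname{tr}(H_\theta-I)^+\Big)d\theta .\tag{14}$$

**Step 3: Averaging.** Fix $\theta$. We bound the three terms in (14), using Cauchy–Schwarz throughout.

For the first term, take an orthonormal basis of the range of each $\Pi(R_v^\theta)$, and let $\Gamma$ be the Gram matrix of all these vectors. It has order $q:=\operatorname{tr}Y_\theta$, unit diagonal, and the same nonzero eigenvalues as $Y_\theta$. Since $\Gamma-I$ has trace zero,
$$\operatorname{tr}(Y_\theta-I)^+=\tfrac12\operatorname{tr}|\Gamma-I|\le\tfrac12\sqrt{q\operatorname{tr}(\Gamma-I)^2}.$$
We have $\mathbb E\,q=\tau\operatorname{tr}W$ and $\mathbb E\operatorname{tr}(\Gamma-I)^2=\tau^2\sum_{u\ne v}\operatorname{tr}(W_uW_v)\le\tau^2\operatorname{tr}W$. Hence
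$$\mathbb E\operatorname{tr}\min(Y_\theta,I)\ge(\tau-\tau^{3/2}/2)\operatorname{tr}W .$$

For the second term, condition on $\xi_v=1$. Then $\mathbb E\,Y=\tau(L-L_v)$, so $X_v$ has mean $m:=\operatorname{tr}W_v\le k$. Also $X_v\le bm$, and
$$\operatorname{Var}X_v\le b^2\tau\sum_Sy_S\big(\operatorname{tr}(W_v\Pi(S))\big)^2\le b^2\tau k\operatorname{tr}(W_v^2L)\le b^2\tau k\operatorname{tr}W_v^2 .$$
If $bm\le k$, then $\min\{k,X_v\}=X_v$. Otherwise $k<bm$, and we use $\mathbb E(X_v-k)^+\le\mathbb E(X_v-m)^+\le\frac12\sqrt{\operatorname{Var}X_v}$. In both cases,
$$\mathbb E[\min\{k,X_v\}\mid\xi_v=1]\ge m-\tfrac12\sqrt{b^3\tau m\operatorname{tr}W_v^2}.$$
Multiplying by $t=1/b$ and summing over $v$ gives
$$\mathbb E\sum_v\xi_v\min\{k,X_v\}\ge t\operatorname{tr}W-\tfrac12\sqrt{b\tau\operatorname{tr}W\operatorname{tr}K}.$$

For the third term, let $Q$ project onto the eigenspaces of $H_\theta$ with eigenvalue above $1$. Then $\operatorname{tr}Q\le\operatorname{tr}H_\theta$, and
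$$\operatorname{tr}(H_\theta-I)^+\le\operatorname{tr}\big(Q(H_\theta-W)\big)\le\sqrt{\operatorname{tr}H_\theta\cdot\operatorname{tr}(H_\theta-W)^2}.$$
As $\mathbb E\,H_\theta=W$ and $\mathbb E\operatorname{tr}(H_\theta-W)^2=b\tau\operatorname{tr}K$, the expectation is at most $\sqrt{b\tau\operatorname{tr}W\operatorname{tr}K}$.

Integrating the three bounds yields
$$\mathbb E\max_{P_k}\Phi\ge\big(\tau-\tau^{3/2}/2+tc\big)\Lambda-\tfrac32c\sqrt{b\tau\Lambda\sigma}\ge0.63281\,\Lambda-0.135\sqrt{\Lambda\sigma},$$
where $c=0.626761\ldots$ and $b\tau=1/49$.

If $\sigma\le2.5\cdot10^{-5}\Lambda$, this is at least $0.632135\,\Lambda$. Otherwise, Lemma 3.4 gives $U_0\ge(1-1/e+4.5\cdot10^{-6})\Lambda$. So the better of `Round`$(0)$ and `Round`$(0.98)$ has expected score at least $(1-1/e+4.5\cdot10^{-6})\Lambda$.

Maximize $\Phi$ up to $10^{-7}\Lambda$, and repeat until the score reaches $0.6321246\,\Lambda$. This constant lies between $1-1/e+4\cdot10^{-6}$ and $1-1/e+4.1\cdot10^{-6}$. As in Section 3.2, the expected number of trials is constant. The resulting factor is below $e/(e-1)-10^{-5}$. □

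### B.6 Proof of Theorem 3.7

**Algorithm.** Solve (4), commit all nodes, and take a maximum-weight forest in $\bigcup_vR_v$ with respect to the weights $w_{R_v}$. Its parent sets are stored, and (5) still holds. So its score is at least its weight, which is $\int_0^\infty r(\bigcup_vR_v^\theta)\,d\theta$ by the greedy algorithm. Lemmas 3.3 and 3.4 use only (4) and (5), so they remain valid.

Since $\operatorname{tr}W^2\le n\operatorname{tr}K$, we have $\Lambda\le\eta+n\sigma$. By Lemma 3.4, the expected score is therefore at least $(1-1/e+1/(2en))\Lambda$. Repeat until the score reaches a rational threshold between $(1-1/e)\Lambda$ and $(1-1/e+1/(4en))\Lambda$. This takes $O(n)$ trials in expectation.

**Hardness.** We use the following result of Feige (1998, Theorem 5.3 and its proof). For every $\varepsilon>0$, given a set system on a universe $\Omega$ and an integer $m\le|\Omega|$, it is NP-hard to distinguish between these cases:

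- some $m$ sets cover $\Omega$;
- any $m$ sets cover at most $(1-1/e+\varepsilon)|\Omega|$ elements.

The sets in this construction have size bounded by a constant $k_0(\varepsilon)$. This is because it starts from formulas with bounded occurrences, and its numbers of provers and repetitions depend only on $\varepsilon$.

Let $q:=\lceil1/\varepsilon\rceil$. Create $q$ nodes for each element, each having only the empty parent set, and create $m$ choice nodes. For every choice node and every set of the system, store all subsets of the nodes that belong to the elements of that set. The score of a stored parent set is its size. This is a polynomial-size instance of $\mathrm{PT}^{\rm loc}$ with $k=qk_0(\varepsilon)$.

In the first case, assign each element to one set of the cover that contains it. This gives disjoint stars of total score $q|\Omega|$. In the second case, the arcs of any polytree touch at most
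$$q(1-1/e+\varepsilon)|\Omega|+m\le(1-1/e+2\varepsilon)\,q|\Omega|$$
nodes. This also bounds its number of arcs, and hence its score. Choosing $\varepsilon$ with $\gamma(1-1/e+2\varepsilon)<1$ completes the proof. □
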